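# Gaussian Database Alignment and Planted Matching by One Change of Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Database alignment asks which rows of two anonymized, correlated tables describe the same user. Planted matching asks for a hidden matching in a bigraph with independent weights. For the Gaussian versions of both problems, Dai, Cullina and Kiyavash found the signal strength at which maximum likelihood estimation and two of its relaxations make a given number of errors. We give a short, self-contained proof of their achievability results, balanced and unbalanced. The main step writes the feature density as a power of a doubly stochastic kernel, after which the integrals over misalignments are integrals of Markov chain densities. The resulting bounds hold for every database size and covariance, so the assumption of low per-feature correlation is no longer needed. We also derive their three converse bounds from one counting argument.

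## 1 Introduction

Two data sets about the same people can often be linked after the names have been removed, because records of one person are correlated. This makes both data merging and de-anonymization [12] possible. The statistical question is how the number of wrongly linked records depends on the strength of the correlation.

For database alignment, the exact alignment threshold was found first for finite alphabets [3] and then for Gaussian features [4]. A subsequent study obtained an elliptic achievability boundary for the number of errors in high dimension [5]. Kunisky and Niles-Weed [9] obtained error rates in low and logarithmic dimension by counting augmenting cycles. Recent work shows that, in high dimension, no positive fraction of users can be aligned below the almost-exact threshold [1, 13].

Planted matching replaces the dependent scores of database alignment by independent edge weights. It originates in particle tracking [2], and its almost-exact threshold is known for exponential weights [11] and for more general families [7].

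Dai, Cullina and Kiyavash [6] treated the two Gaussian models together, for three algorithms and for user sets of unequal size. Theirs is the only proof of the full set of boundaries that we know. It evaluates a matrix generating function through the spectra of cycle and path matrices, counts misalignments in two ways, and treats the elliptic and parabolic boundaries separately. For databases, the curved boundaries of two of the algorithms require every per-feature correlation to tend to zero (Condition 1 of [6]).

We replace the generating function by one identity for bivariate normal densities. We count only single cycles and paths, and obtain both curved maximum likelihood boundaries from one inequality. Condition 1 is not used, and planted matching follows as a limit. For the converse, one likelihood ratio bound replaces the covering by partial matchings in [6] and the two optimizations that follow it.

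Several ideas are borrowed, although every lemma is proved here.

- The decomposition into cycles and paths, and the split into typical and atypical true pairs, are those of [6].
- Lemma 4 is, up to a factor 1/2, a bound of [4, 6]. Its proof combines their concavity step with the conditioning used in [9].
- The parameter $\theta$ and the fractional moment in Appendix B.2 come from Gallager's coding bound [8].
- Identity (1) is the stationarity equation for the Rényi dependence measure of Lapidoth and Pfister [10].
- The converse combines a genie with the change of measure familiar from strong converses in channel coding [14].

## 2 Model

### 2.1 Notation

The user sets are $\mathcal U=\{1,\dots,n\}$ (rows) and $\mathcal V=\{1,\dots,N\}$ (columns), with $N=n+s$ and $s\ge0$. The true mapping $M:\mathcal U\to\mathcal V$ is injective. Write $s=n^\alpha$, with $\alpha=-\infty$ if $s=0$. Put $\nu=\max\{\alpha,1\}$, so that $N\le 2n^\nu$.

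The standard normal density, in any dimension, is $\phi$, and $\Phi$ is the standard normal distribution function. We use $\Phi(-z)\le\frac12e^{-z^2/2}$ for $z\ge0$, and $\Phi(-z)\sim\phi(z)/z$ as $z\to\infty$.

### 2.2 Correlated Gaussian Databases

We observe feature vectors $X_u$, $u\in\mathcal U$, and $Y_v$, $v\in\mathcal V$. Each pair $(X_u,Y_{M(u)})$ has a known Gaussian density $f_{XY}$ with marginals $f_X,f_Y$, and each unmatched $Y_v$ has density $f_Y$. The pairs and the unmatched vectors are mutually independent. The signal strength $\zeta\in(0,\infty)$ is the mutual information of a pair, and the scores are
$$G_{uv}=\log\frac{f_{XY}(X_u,Y_v)}{f_X(X_u)f_Y(Y_v)}.$$

### 2.3 Planted Matching on a Gaussian Bigraph

We observe independent normal weights $W_{uv}$ of variance 1, with mean $\mu>0$ if $v=M(u)$ and mean 0 otherwise. Here $\zeta=\mu^2/2$ and $G_{uv}=\mu W_{uv}-\mu^2/2$.

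### 2.4 Algorithms

- **Maximum likelihood estimation** returns the injection $\hat M$ that maximizes $\sum_uG_{u\hat M(u)}$.
- **Maximum row estimation** assigns to each row its highest-scoring column.
- **Threshold testing** declares all pairs with $G_{uv}\ge\tau$. We take $\tau=\log N$.

For the first two algorithms, the number of errors $D$ is the number of misassigned rows. For threshold testing it is the number of missed true pairs plus the number of declared false pairs.

## 3 Results

In asymptotic statements $n\to\infty$, the exponent $\beta>0$ is fixed, and $\alpha$ is bounded above. Theorems 1–3 hold in both models, with no restriction on dimension or covariance.

### 3.1 Achievability

**Theorem 1 (Finite-size bounds).** *Let $0<q\le1/2$ and $p=1-q$.*

*(a) Threshold testing satisfies $\mathbb ED\le nN^qe^{-pq\zeta}$.*

*(b) Maximum row estimation satisfies $\mathbb ED\le nN^{q/p}e^{-q\zeta}$.*

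*(c) If $\varepsilon=ne^{-\zeta/2}<1$, maximum likelihood estimation satisfies*
$$\mathbb ED\le\frac12\left(\frac{\varepsilon^2}{1-\varepsilon}+\frac{s\varepsilon}{(1-\varepsilon)^2}\right).$$

*(d) If $\varepsilon=ne^{-(p^2+q^2)\zeta}<1$, maximum likelihood estimation satisfies*
$$\mathbb ED\le\frac{ne^{-q^2\zeta}+s\varepsilon}{(1-\varepsilon)^2}.$$

Choosing $q$ gives the achievability theorems of [6]. Exact alignment means $\mathbb ED=o(1)$, and almost-exact alignment means $\mathbb ED=o(n)$.

**Theorem 2 (Exact and almost-exact alignment; Theorem 3.1 of [6]).** *Exact alignment holds if $\zeta\ge c\log n+\omega(1)$, with $c$ as follows.*

| | $s=0$ | $1\le s=o(n)$ | $s=\Omega(n)$ |
|---|---|---|---|
| Threshold testing | $(1+\sqrt2)^2$ | $(1+\sqrt2)^2$ | $(1+\sqrt{1+\alpha})^2$ |
| Maximum row | $4$ | $4$ | $(1+\sqrt\alpha)^2$ |
| Maximum likelihood | $2$ | $2(1+\alpha)$ | $(1+\sqrt\alpha)^2$ |

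*All three algorithms achieve almost-exact alignment if $\zeta\ge\nu\log n+\omega(\sqrt{\log n})$.*

**Theorem 3 (Expected number of errors; Theorems 3.2 and 3.3 of [6]).** *Each condition below gives $\mathbb ED\le\kappa\, n^{1-\beta}$ for large $n$.*

| Boundary | Lower bound on $\zeta$ | Range | $\kappa$ |
|---|---|---|---|
| **Threshold testing** | | | |
| parabolic | $(\sqrt{\nu+\beta}+\sqrt\beta)^2\log n$ | all $\beta$ | $2$ |
| **Maximum row** | | | |
| parabolic | $(\sqrt\nu+\sqrt\beta)^2\log n$ | $\beta\le\nu$ | $2$ |
| linear | $2(\nu+\beta)\log n$ | $\beta>\nu$ | $2$ |
| **Maximum likelihood** | | | |
| elliptic | $(1+2\sqrt{\beta(1-\beta)})\log n$ | $\beta\le\min\{1-\alpha,\frac12\}$ | $n^{o(1)}$ |
| parabolic | $(\sqrt\alpha+\sqrt\beta)^2\log n$ | $1-\alpha<\beta\le\alpha$ | $n^{o(1)}$ |
| vertical, $s=0$ | $2\log n+2\log\frac{1+\sqrt5}2$ | $\frac12<\beta\le1$ | $1$ |
| vertical, $s\ge1$ | $2\log n+2\log\frac{3+\sqrt5}2$ | $\frac12<\beta\le1-\alpha$ | $1$ |
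| linear, $s=0$ | $(1+\beta)\log n$ | $\beta>1$ | $1$ |
| linear, $s\ge1$ | $2(\alpha+\beta)\log n$ | $\beta>\max\{\alpha,1-\alpha\}$ | $1$ |

*For planted matching, both entries $n^{o(1)}$ can be replaced by $2$.*

If $\alpha$ varies with $n$, the inequality $\beta>1-\alpha$ in the last row is understood to hold with a fixed margin.

One entry corrects a misprint. The balanced vertical condition is printed in [6] with $(\sqrt5-1)/2$. It is derived there from $\varepsilon^2/(1-\varepsilon)\le1$ with $\varepsilon=ne^{-\zeta/2}$, which is the condition in our table. The printed constant would allow $\varepsilon>1$, where the underlying series diverges. We prove the corrected form.

The proofs are in Appendix B.

### 3.2 Converse results

**Theorem 4 (Theorem 3.4 of [6]).** *In planted matching with uniformly random $M$, under any of the following conditions, every estimator misassigns more than $n^{1-\beta}$ rows with probability $1-o(1)$.*

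| Upper bound on $\zeta$ | Range |
|---|---|
| $(1+2\sqrt{\beta(1-\beta)})\log n-\omega(\log\log n)$ | $\beta\le\frac12$ |
| $(\sqrt\alpha+\sqrt\beta)^2\log n-\omega(\log\log n)$ | $\beta\le1$, $s\ge1$ |
| $2\log n-\omega(\log\log n)$ | $\frac12\le\beta\le1$ |

The proof is in Appendix C.

### 3.3 Interpretation and intuition

The remarks in this subsection are informal and are not used in the proofs.

#### 3.3.1 The elliptic and parabolic boundaries are one formula

A row facing $n^a$ competing columns fails with probability about $n^{-\beta}$ when $\zeta=(\sqrt a+\sqrt\beta)^2\log n$ and $\beta\le a$. Under maximum row estimation all columns compete, so $a=\nu$. Under maximum likelihood estimation only the unmatched columns and those released by other errors compete, so $a=\max\{\alpha,1-\beta\}$. The case $a=1-\beta$ is the ellipse.

#### 3.3.2 Why single cycles and paths suffice

Below $\zeta=2\log n$ the expected number of improving cycles is too large, because many of them reuse the same low-scoring true pairs. The cycles and paths of the estimate are disjoint, so they use each such pair only once. We charge the low-scoring components directly to their true pairs and apply a union bound to the rest.

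## 4 Open questions and future work

Theorem 3 shows that the planted matching boundaries are achievable for every Gaussian database with the same signal strength. This supports the belief in [6] that concentrating information in fewer features makes alignment easier, but it does not prove monotonicity in the dimension. Our bounds also leave open the number of errors in a window of width $O(\log\log n)$ below $\zeta=2\log n$.

## A Canonical and tilted forms

Except in Appendix C, we relabel the columns so that $M(u)=u$.

### A.1 Canonical form

Invertible affine maps of the features leave $G$ and $\zeta$ unchanged. Center and whiten both feature vectors, then rotate them by the singular value decomposition of their cross-covariance. Coordinates uncorrelated with the other database cancel from $G$ and can be discarded. There remain $d$ coordinates with
$$X_{ui}=\rho_iY_{ui}+\sqrt{1-\rho_i^2}\,Z_{ui},\qquad 0<\rho_i<1,$$
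where all $Y_{vi}$ and $Z_{ui}$ are independent standard normals. With $\gamma_i=\rho_i^2/(1-\rho_i^2)$,
$$e^{-2\zeta}=\prod_i(1-\rho_i^2)=\prod_i(1+\gamma_i)^{-1}.$$

### A.2 Tilted form

Fix $p,q$ as in Theorem 1. Put $\theta=q/p\in(0,1]$, so that $1+\theta=1/p$.

**Lemma 1.** *After rescaling the coordinates,*
$$f_{XY}(x,y)=C\,\phi(x)\phi(y)K(x,y)^{1+\theta}\quad\text{with}\quad C\le e^{-q\zeta},\tag{1}$$
*where $K$ is positive, symmetric and doubly stochastic: $\int K(x,y)\phi(y)\,dy=1$ for every $x$.*

*Proof.* The claim is preserved under products, so take $d=1$. By continuity there is $t\in(0,1)$ with $\rho=(1+\theta)t/(1+\theta t^2)$. Define $K$ so that $\phi(x)\phi(y)K(x,y)$ is the standard bivariate normal density with correlation $t$. This $K$ has the stated properties, and
$$\phi(x)\phi(y)K^{1+\theta}=\frac{(1-t^2)^{-(1+\theta)/2}}{2\pi}\exp\left(-\frac{(1+\theta t^2)(x^2+y^2)-2(1+\theta)txy}{2(1-t^2)}\right).$$
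This is a multiple of a normal density with equal variances and correlation $\rho$, which gives the identity in (1). From $(1+\theta t^2)^2-(1+\theta)^2t^2=(1-t^2)(1-\theta^2t^2)$ we obtain
$$C^2=(1-t^2)^\theta(1-\theta^2t^2),\qquad 1-\rho^2=\frac{(1-t^2)(1-\theta^2t^2)}{(1+\theta t^2)^2}.$$
Applying $1+x\le e^x$ three times,
$$\frac{C^{2(1+\theta)}}{(1-\rho^2)^\theta}=(1-t^2)^{\theta^2}(1-\theta^2t^2)(1+\theta t^2)^{2\theta}\le e^{(-\theta^2-\theta^2+2\theta^2)t^2}=1.$$
Hence $C\le(1-\rho^2)^{q/2}=e^{-q\zeta}$. ∎

In these coordinates write $f_X=f_Y=w\phi$, so that $\int w\phi=1$. With $K_{uv}=K(X_u,Y_v)$,
$$e^{G_{uv}}=\frac{C\,K_{uv}^{1/p}}{w(X_u)w(Y_v)}.\tag{2}$$

### A.3 Planted matching as a limit

**Lemma 2.** *Theorem 1 for databases implies Theorem 1 for planted matching.*

*Proof.* Fix $n$, $N$ and $\zeta=\mu^2/2$. Take $d$ canonical coordinates, each with $\gamma_i=\gamma=e^{2\zeta/d}-1$. Then
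$$G_{uv}=\zeta+\gamma\langle Y_u,Y_v\rangle+\sqrt\gamma\,\langle Z_u,Y_v\rangle-\tfrac\gamma2\left(|X_u|^2+|Y_v|^2\right).$$
Let $d\to\infty$, so that $d\gamma\to\mu^2$. The products $Z_{ui}Y_{vi}$ are centered and uncorrelated, with unit variance. By the law of large numbers and the multivariate central limit theorem, $G$ converges in law to the matrix with entries $\mu^2\mathbf 1\{u=v\}+\mu\xi_{uv}-\mu^2/2$, where the $\xi_{uv}$ are independent standard normals. This is the planted matching score matrix.

For each algorithm, $D$ is a bounded function of $G$ that is locally constant off finitely many hyperplanes. So $\mathbb ED$ converges, while the bounds do not depend on $d$. ∎

## B Achievability proofs

By Lemma 2, it is enough to prove Theorem 1 for databases. We use the following definitions, together with Lemmas 3–6 from Appendices D and E.

An *elementary misalignment* of size $\ell$ sends distinct rows $u_1,\dots,u_\ell$ to the columns $u_2,\dots,u_{\ell+1}$. It is either a *cycle*, with $u_{\ell+1}=u_1$ and $\ell\ge2$, or a *path*, with $u_{\ell+1}\notin\{u_1,\dots,u_\ell\}$. Define its gain $\Gamma$ and two products by
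$$\Gamma=\sum_{j=1}^\ell\left(G_{u_ju_{j+1}}-G_{u_ju_j}\right),\qquad T=\prod_{j=1}^\ell K_{u_ju_j},\qquad F=Te^{p\Gamma}.$$
Thus $\Gamma\ge0$ exactly when $F\ge T$.

Let $\mathbb Q$ be the law under which the $\ell$ true pairs $(X_{u_j},Y_{u_j})$ have density $\phi(x)\phi(y)K(x,y)$ and everything else is unchanged. By (1),
$$d\mathbb P/d\mathbb Q=C^\ell T^\theta.\tag{3}$$
Finally put $m=e^{p^2\zeta}$, and call the misalignment *typical* if $T\ge m^\ell$. Note that
$$Cm^\theta\le e^{-q\zeta+pq\zeta}=e^{-q^2\zeta}.\tag{4}$$

### B.1 Threshold testing

*Proof of Theorem 1(a).* There are $n$ true pairs and fewer than $nN$ false pairs, and a pair is declared when $f_{XY}\ge Nf_Xf_Y$. Hence
$$\mathbb ED\le n\iint\min\{f_{XY},Nf_Xf_Y\}\le nN^q\iint f_{XY}^p(f_Xf_Y)^q.$$
By (1), the last integral equals
$$C^p\iint w(x)^qw(y)^q\,\phi(x)\phi(y)K(x,y)\,dx\,dy.$$
The AM–GM inequality gives $w(x)^qw(y)^q\le qw(x)+qw(y)+1-2q$. So the expression is at most $C^p\le e^{-pq\zeta}$. ∎

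### B.2 Maximum row estimation

*Proof of Theorem 1(b).* Fix a row $u$. The paths of size one that send $u$ to a column $v\ne u$ share the same $T$ and $\mathbb Q$. Write $F_v$ for their values of $F$. An error in row $u$ implies $T\le\sum_vF_v$. By (3), Jensen's inequality and Lemma 5, its probability is at most
$$C\,\mathbb E_{\mathbb Q}\Big(\sum_vF_v\Big)^\theta\le CN^\theta\le N^{q/p}e^{-q\zeta}.$$
Sum over $u$. ∎

### B.3 Maximum likelihood estimation

By Lemma 3, the misassigned rows split into disjoint elementary misalignments with $\Gamma\ge0$, which we call *components*.

*Proof of Theorem 1(c).* By Lemma 4, a fixed elementary misalignment has $\Gamma\ge0$ with probability at most $\frac12(\varepsilon/n)^\ell$. Apply Lemma 3 with $c_1=c_2=\frac12$. ∎

*Proof of Theorem 1(d).* Give row $u$ the charge $(m/K_{uu})^\theta$. By (1), its expectation is $Cm^\theta$. In an atypical component of size $\ell$ the charges have product greater than 1, so by AM–GM their sum is at least $\ell$. The components are disjoint, so the atypical ones contain at most $nCm^\theta\le ne^{-q^2\zeta}=m\varepsilon$ rows in expectation.

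For the typical components, Lemma 6 lets us apply Lemma 3 with $c_1=m$ and $c_2=1$. Altogether,
$$\mathbb ED\le m\varepsilon+\frac{m\varepsilon^2}{1-\varepsilon}+\frac{s\varepsilon}{(1-\varepsilon)^2}\le\frac{m\varepsilon+s\varepsilon}{(1-\varepsilon)^2}.\qquad∎$$

### B.4 Choice of parameters

*Proof of the table in Theorem 3.*

**Threshold testing and maximum row estimation.** For fixed $q$, bounds (a) and (b) decrease in $\zeta$. So let $\zeta=c\log n$ be the value in the table, and use $N\le2n^\nu$. For the two parabolic boundaries take $q=\sqrt{\beta/c}\le\frac12$.

- For threshold testing, $p^2c=\nu+\beta$, so $\nu=(p-q)c$. Bound (a) is at most $2n^{1+q\nu-pqc}=2n^{1-\beta}$.
- For maximum row estimation, $\nu=p^2c$. Bound (b) is at most $2n^{1+pqc-qc}=2n^{1-\beta}$.

For the linear boundary, $q=\frac12$ in (b) gives $2n^{1+\nu-c/2}=2n^{1-\beta}$.

**Maximum likelihood, elliptic and parabolic boundaries.** Put $a=\max\{\alpha,1-\beta\}$. Both rows say that
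$$\beta\le a\quad\text{and}\quad\zeta\ge(\sqrt a+\sqrt\beta)^2\log n.\tag{5}$$
For large $n$, define $q\in(0,\frac12)$ by $q\sqrt\zeta=\sqrt{\beta\log n}-1$. Then $p\sqrt\zeta\ge\sqrt{a\log n}+1$, so $(p^2+q^2)\zeta\ge(a+\beta)\log n+2$. In (d) we therefore have
$$\varepsilon\le e^{-2},\qquad s\varepsilon\le n^{1-\beta},\qquad ne^{-q^2\zeta}\le n^{1-\beta}e^{2\sqrt{\beta\log n}}=n^{1-\beta+o(1)}.$$

**Maximum likelihood, vertical boundaries.** Use (c). For $s=0$ the condition gives $\varepsilon^2\le1-\varepsilon$, so $\mathbb ED\le\frac12$. For $s\ge1$ it also gives $\varepsilon\le(1-\varepsilon)^2$, so $\mathbb ED\le(1+s)/2\le s\le n^{1-\beta}$.

**Maximum likelihood, linear boundaries.** In (c) we now have $\varepsilon\to0$. For $s=0$ the bound is $(\frac12+o(1))\varepsilon^2$, and $\varepsilon^2\le n^{1-\beta}$. For $s\ge1$ it is $(\frac12+o(1))s\varepsilon$, and $s\varepsilon\le n^{1-\beta}$. ∎

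*Proof of Theorem 2.*

**Exact alignment.** If $s=\Omega(n)$, then $\nu-\alpha=O(1/\log n)$, so we may replace $\alpha$ by $\nu$ in the last column.

For the two relaxations, keep the value of $q$ chosen above for $\beta=1$. It is bounded away from zero. At $\zeta=c\log n$ the bounds are at most 2, and the additional $\omega(1)$ multiplies them by $o(1)$.

For maximum likelihood estimation, the first two columns make $\varepsilon$ and $s\varepsilon$ tend to zero in (c). For the last column use (d) with $q=1/(1+\sqrt\nu)$. Then $s\le n^\nu\le e^{p^2\zeta}$, so $\varepsilon\le s\varepsilon\le ne^{-q^2\zeta}=o(1)$.

**Almost-exact alignment.** Define $q$ by $(p-q)\zeta=\nu\log n$. Then
$$q^2\zeta=\frac{(\zeta-\nu\log n)^2}{4\zeta}\to\infty,\qquad n^\nu=e^{(p-q)\zeta}\le e^{p^2\zeta}.$$
Bounds (a) and (b) are at most $2ne^{-q^2\zeta}$. In (d), $\varepsilon\le e^{-q^2\zeta}$ and $s\varepsilon\le ne^{-q^2\zeta}$. All three bounds are $o(n)$. ∎

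### B.5 The constant for planted matching

This subsection is needed only for the last sentence of Theorem 3. We repeat the charging argument with a truncated charge.

*Proof.* Assume (5). Put $t=\sqrt{2a\log n}$, $z=\sqrt{2\beta\log n}$ and $\eta=(\log n)^{-3/4}$. Then $z\le t$, $\mu\ge t+z$ and $t\eta\to0$.

Give row $u$ the charge $(t-W_{uu})_+/\eta$. Its expectation is at most
$$\frac1\eta\int_0^\infty x\,\phi(z+x)\,dx\le\frac{\phi(z)}{\eta z^2}=o(n^{-\beta}).$$
So the components whose charge is at least their size contain $o(n^{1-\beta})$ rows in expectation.

Now fix an elementary misalignment of size $\ell$ and condition on its true weights. If its charge is less than $\ell$, their sum $R$ satisfies
$$R\ge\ell(t-\eta)+\sum_j(W_{u_ju_j}-t)_+>0.$$
Its false weights sum to an independent $\mathcal N(0,\ell)$ variable, which reaches $R$ with probability at most $\frac12e^{-R^2/(2\ell)}\le\frac12e^{\ell t^2/2-tR}$. Moreover,
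$$\mathbb E e^{-t(W_{uu}-t)_+}\le\Phi(-z)+\int_0^\infty e^{-zx}\phi(x-z)\,dx=\left(\tfrac12+o(1)\right)n^{-\beta}.$$
Thus the probability of having charge less than $\ell$ and $\Gamma\ge0$ is at most $\frac12(\varepsilon/n)^\ell$, where $\varepsilon=(\frac12+o(1))n^{1-a-\beta}\le\frac12+o(1)$.

We have $1+s\le(1+o(1))n^a$, because $a\ge\frac12$. By Lemma 3, the remaining components contribute at most
$$\frac{(1+s)\varepsilon}{2(1-\varepsilon)^2}\le(1+o(1))\,n^{1-\beta}.\qquad∎$$

## C Converse proof for planted matching

*Proof of Theorem 4.* It suffices to treat the single condition
$$\zeta\le(\sqrt a+\sqrt\beta)^2\log n-\omega(\log\log n),\qquad \beta\le1,\quad\tfrac16\le a\le\max\{\alpha,1-\beta\}.$$
The first row of the theorem is the case $a=1-\beta$, and the third follows from the first at $\beta=\frac12$. The second is the case $a=\alpha$ when $\alpha\ge\frac16$. When $\alpha<\frac16$, it follows from the first row if $\beta\le\frac12$, and otherwise from the third, since $(1+1/\sqrt6)^2<2$.

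Define $t,z>0$ by
$$t^2/2=a\log n-\log\log n,\qquad z^2/2=\beta\log n-2\log\log n.$$
Then $(t+z)^2/2=(\sqrt a+\sqrt\beta)^2\log n-O(\log\log n)$, so $\mu\le t+z$ for large $n$. A randomized estimator can simulate any smaller $\mu$ by scaling the weights and adding independent noise. We therefore allow randomized estimators and assume $\mu=t+z$.

**Hidden rows.** Call row $u$ *hidden* if $W_{uM(u)}\le t$. Rows are hidden independently of each other and of $M$, each with probability $\Phi(-z)=\Theta(n^{-\beta}\log^{3/2}n)$. By Chebyshev's inequality, with probability $1-o(1)$ their number $k$ satisfies
$$k\ge n\Phi(-z)/2=\Omega(n^{1-\beta}\log^{3/2}n).$$
In that case $k+s\ge n^a$ for large $n$.

Condition on such a hidden set and on the values of $M$ outside it. The hidden rows and the unused columns form a $k\times(k+s)$ block. Condition also on all weights outside this block and on the estimator's randomness. The rest of $M$ is then uniform over $J$ injections, where
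$$J=\prod_{i=1}^k(s+i)\ge\prod_{i=1}^k\frac{i(k+s)}k\ge\left(\frac{n^a}e\right)^k.$$

**Likelihood ratio.** The density of a hidden true weight, divided by $\phi$, is
$$\frac{e^{\mu x-\mu^2/2}\,\mathbf 1\{x\le t\}}{\Phi(-z)}\le\Lambda:=\frac{e^{(t^2-z^2)/2}}{\Phi(-z)}=O\left(\frac{n^a}{\sqrt{\log n}}\right).$$
So under each injection, the law of the block is at most $\Lambda^k$ times the law $\mathbb P_0$ of independent standard normals.

**Counting.** Let $A_\pi$ be the event that the estimate differs from the injection $\pi$ on at most $n^{1-\beta}$ hidden rows. Such a $\pi$ is determined by the estimate and a list of at most $n^{1-\beta}$ corrections. Hence each outcome lies in at most $(nN+1)^{n^{1-\beta}}=e^{o(k)}$ of these events. The conditional probability of making at most $n^{1-\beta}$ errors is therefore at most
$$\frac{\Lambda^k}J\sum_\pi\mathbb P_0(A_\pi)\le\left(\frac{e\Lambda}{n^a}\right)^ke^{o(k)}=o(1).\qquad∎$$

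## D Combinatorial analysis

**Lemma 3.** *The rows misassigned by maximum likelihood estimation split into disjoint cycles and paths, each with $\Gamma\ge0$, and each path ends in an unmatched column.*

*Let $\varepsilon<1$. Suppose that the probability of having both $\Gamma\ge0$ and a given property is at most $c_1(\varepsilon/n)^\ell$ for every cycle of size $\ell$, and at most $c_2(\varepsilon/n)^\ell$ for every path of size $\ell$. Then the expected number of rows in components with that property is at most*
$$\frac{c_1\varepsilon^2}{1-\varepsilon}+\frac{c_2s\varepsilon}{(1-\varepsilon)^2}.$$

*Proof.* Draw an arrow $u\to\hat M(u)$ for each misassigned row. All in-degrees and out-degrees are at most one, so the arrows form disjoint cycles and paths. If an arrow enters $v\le n$, then row $v$ is also misassigned, by injectivity. So each maximal path ends in a column $v>n$. Returning the rows of one component to their true columns gives another injection, so the optimality of $\hat M$ forces $\Gamma\ge0$.

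There are at most $n^\ell/\ell$ cycles of size $\ell\ge2$, and at most $sn^\ell$ paths of size $\ell\ge1$ that end in an unmatched column. Each contains $\ell$ rows. The expectation is thus at most $c_1\sum_{\ell\ge2}\varepsilon^\ell+c_2s\sum_{\ell\ge1}\ell\varepsilon^\ell$. ∎

## E Concentration inequalities

Fix an elementary misalignment of size $\ell$ in the database model.

**Lemma 4 (Misalignment).** $\mathbb P(\Gamma\ge0)\le\frac12e^{-\ell\zeta/2}$.

*Proof.* Use the canonical form and put $\tilde Y_{vi}=\sqrt{\gamma_i}\,Y_{vi}$. Then
$$G_{uv}-G_{uu}=\tfrac12|Z_u|^2-\tfrac12|Z_u+\tilde Y_u-\tilde Y_v|^2.$$
Given all the $Y_v$, the gain is therefore $\mathcal N(-\Delta/2,\Delta)$, where $\Delta=\sum_j|\tilde Y_{u_j}-\tilde Y_{u_{j+1}}|^2$ is almost surely positive. Let $B$ be the matrix of the quadratic form $\frac14\sum_j(\xi_{u_j}-\xi_{u_{j+1}})^2$. Then
$$\mathbb P(\Gamma\ge0)\le\tfrac12\,\mathbb Ee^{-\Delta/8}=\tfrac12\prod_i\det(I+\gamma_iB)^{-1/2}.$$
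Each index occurs in at most two squares, so the eigenvalues of $B$ lie in $[0,1]$. They sum to $\ell/2$. Since $1+\gamma b\ge(1+\gamma)^b$ for $b\in[0,1]$, the product is at most $\prod_i(1+\gamma_i)^{-\ell/4}=e^{-\ell\zeta/2}$. ∎

**Lemma 5 (Tilted moments).** *For a path, $\mathbb E_{\mathbb Q}F\le1$. For a cycle, $\mathbb E_{\mathbb Q}F^{1-1/\ell}\le1$.*

*Proof.* By (2), the factors $w$ telescope:
$$F=\left(\frac{w(Y_{u_1})}{w(Y_{u_{\ell+1}})}\right)^p\prod_{j=1}^\ell K_{u_ju_{j+1}}.$$
For variables arranged in a line, take one factor $\phi$ for each variable and one factor $K$ for each adjacent pair. Since $K$ is doubly stochastic, the product is a probability density all of whose single-variable marginals are $\phi$. Call it a *chain density*.

For a path, list the variables as $y_{u_1},x_{u_1},\dots,y_{u_\ell},x_{u_\ell},y_{u_{\ell+1}}$. Under $\mathbb Q$ the last one is independent of the others and has density $w\phi$. So their $\mathbb Q$-density times $F$ is a chain density times $w(y_{u_1})^pw(y_{u_{\ell+1}})^q$. This factor is at most $p\,w(y_{u_1})+q\,w(y_{u_{\ell+1}})$, whose mean under the chain density is 1.

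For a cycle, the factors $w$ cancel, and AM–GM gives
$$F^{1-1/\ell}=\prod_j\left(\frac F{K_{u_ju_{j+1}}}\right)^{1/\ell}\le\frac1\ell\sum_j\frac F{K_{u_ju_{j+1}}}.$$
Removing one edge opens the cycle into a line. So the $\mathbb Q$-density times $F/K_{u_ju_{j+1}}$ is a chain density, and it integrates to 1. ∎

**Lemma 6 (Typical misalignment).** *The probability $\mathbb P(\Gamma\ge0,\ T\ge m^\ell)$ is at most $e^{-\ell(p^2+q^2)\zeta}$ for a path, and at most $m\,e^{-\ell(p^2+q^2)\zeta}$ for a cycle.*

*Proof.* Let $\lambda\ge\theta$. On the event $F\ge T\ge m^\ell$ we have $(T/m^\ell)^\theta\le(F/m^\ell)^\lambda$. By (3) and (4),
$$\mathbb P(F\ge T\ge m^\ell)\le(Cm^\theta)^\ell\,\mathbb E_{\mathbb Q}(F/m^\ell)^\lambda\le e^{-\ell q^2\zeta}\,m^{-\lambda\ell}\,\mathbb E_{\mathbb Q}F^\lambda.$$
Lemma 5 now gives the claim for paths, with $\lambda=1$. With $\lambda=1-1/\ell$, it gives the claim for all cycles with $1-1/\ell\ge\theta$.

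The remaining cycles satisfy $\ell(p-q)<p$, and so
$$\ell\left(p^2+q^2-\tfrac12\right)=\tfrac12\ell(p-q)^2\le p^2.$$
For these, Lemma 4 already gives $\mathbb P(\Gamma\ge0)\le e^{-\ell\zeta/2}\le m\,e^{-\ell(p^2+q^2)\zeta}$. ∎
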